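# Learning Partitions with Unknown Capacities Takes Θ(n) Rank Queries in Two Rounds and Θ(n^{3/2}/log n) in One

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to recover a hidden partition of $n$ items in which every part has a hidden capacity. A rank query on a set counts its items, with each part's count truncated at its capacity. We determine the randomized query complexity of this problem, up to constant factors, for every number of rounds of adaptivity. In one round, $\Theta(n^{3/2}/\log n)$ queries are necessary and sufficient. In two or more rounds, the complexity is $\Theta(n)$. Both of our algorithms run in polynomial time. The two-round bound is new even when all capacities equal one, which is the problem of clustering with subset queries. There, the best two-round algorithm for $k$ clusters used $O(n\log k)$ queries.

## 1 Introduction

Clustering with queries (Ashtiani et al., 2016; Mazumdar & Saha, 2017) is a basic problem in active learning. A set of $n$ items is split into $k$ hidden parts, and a learner must recover the parts by asking about sets of items. A *subset query* returns the number of parts that a set meets. Chakrabarty & Liao (2024) showed that $O(n)$ adaptive subset queries suffice, which is optimal.

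A subset query lets each part contribute at most one to the answer. In many systems, a part contributes up to an unknown *capacity*. For example, suppose that each job is tied to one server, each server has a fixed number of slots, and an operator who submits a set of jobs sees only how many were accepted. The operator then observes the rank function of a partition matroid. Such experiments are usually run in parallel batches, so the number of batches, or *rounds*, matters as well as the number of queries.

Earlier work leaves two questions open. The first is how many rounds are needed to reach $O(n)$ queries. No constant was known to suffice, even for unit capacities. The second is what unknown capacities cost. Chakrabarty & Liao (2024) gave an adaptive algorithm with $O(n+k\log\rho)$ queries, where $\rho$ is the sum of the capacities. They asked whether $O(n)$ is possible, even when all capacities equal two. We answer both questions for randomized algorithms.

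We first prove that unknown capacities are expensive in a single round. If the capacities are at most $M\le n/4$, every one-round algorithm needs $\Omega(n\sqrt M/\log M)$ queries, even for two parts. For unrestricted capacities this is $\Omega(n^{3/2}/\log n)$. (Section 4)

We then give conditions under which a query is linear on a block of items, and a short test that certifies linearity. On such a block of $b$ items, one bit per item can be read with $O(b/\log b)$ queries. (Section 5)

We design the two-round algorithm `TwoRank`. One of its procedures randomly mixes two bases, which places every part near its capacity at the same time. The other identifies the large parts that would destroy linearity. (Section 6)

We prove that `TwoRank` makes $O(n)$ queries in expectation and errs with probability at most $1/n$. The number of queries is optimal, and so is the number of rounds. (Section 7)

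Finally, we match the one-round lower bound with an algorithm that makes $O(n^{3/2}/\log n)$ queries. (Section 8)

| Capacities | Rounds | Earlier bound | This paper |
|---|---|---|---|
| all equal to one | 2 | $O(n\log k)$ | $\Theta(n)$ |
| unknown | 2 or more | $O(n+k\log\rho)$, with no limit on rounds | $\Theta(n)$ |
| unknown | 1 | $\Omega(n)$ | $\Theta(n^{3/2}/\log n)$ |
| unknown, at most $M$ | 1 | $\Omega(n)$ | $\Omega(n\sqrt M/\log M)$ and $O(n\sqrt M\log^2 n)$ |

## 2 Related Works

The closest work is that of Chakrabarty & Liao (2024), whose algorithms are deterministic. For unit capacities they merge independent sets over a number of stages that grows with $k$. For general capacities they first find a representative of each part by binary search. We use two of their ideas: simulating coin weighing (Lindström, 1965; Cantor & Mills, 1966) with rank queries, and deleting items from a basis to detect the members of chosen parts.

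Limited adaptivity has been studied for unit capacities. Black et al. (2024) gave a one-round algorithm with $O(n\log k\,(\log k+\log\log n)^2)$ queries. In two rounds they obtained $O(n\log k)$ queries in general and $O(n\log\log k)$ for balanced parts. Black et al. (2025) and Chakrabarty et al. (2026) studied trade-offs between rounds and queries for pair queries and for subset queries of bounded size. Their bounds for counting queries carry polylogarithmic factors.

Capacities also appear in other query models. Karp et al. (1988) used partition matroids to show that finding a basis with polynomially many independence queries takes polynomially many rounds, whereas rank queries find one in a single round. Wang et al. (2022) bounded the cost of estimating one capacity from noisy bandit rewards by counting only the observations whose load can reveal it. Step 2 of our lower bound uses the same kind of accounting.

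## 3 Model Formulation

An instance is a partition of $V=\{1,\dots,n\}$ together with an integer capacity $1\le m_C<|C|$ for each part $C$. This range, also assumed by Chakrabarty & Liao (2024), makes the instance identifiable. A query $S\subseteq V$ returns
$$r(S)=\sum_C\min\{|S\cap C|,\,m_C\}.$$
An $R$-round algorithm submits $R$ batches of queries, each of which may depend on earlier answers. It must output all parts and capacities. Let $Q_R(n)$ be the smallest worst-case number of queries of a randomized $R$-round algorithm that succeeds with probability at least $2/3$ on every instance.

Write $C(x)$ for the part containing $x$. The *marginal* of $x$ at $S$ is
$$\partial_x r(S)=r(S\cup\{x\})-r(S\setminus\{x\})=\mathbf 1\{|(S\cap C(x))\setminus\{x\}|<m_{C(x)}\}.\tag{1}$$
Two items *conflict* at $S$ if they are both in $S$ or both outside $S$, and their marginals differ. By (1), items of the same part never conflict.

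The *width* of a part is $j_C=\min\{m_C,\,|C|-m_C\}\ge1$. The *dual* instance has the same parts, with capacities $|C|-m_C$. Its rank function is $|S|+r(V\setminus S)-r(V)$, so a dual query costs one ordinary query once $r(V)$ is known.

Given an order of $V$, its *greedy basis* $B$ consists of the first $m_C$ items of each part $C$. These are the items at which the rank of the prefixes increases, so one round of $n$ queries finds $B$. Since $m_C=|B\cap C|$, it remains only to learn the parts.

Throughout, $\log$ has base two and $n$ exceeds an absolute constant. We use Hoeffding's inequality, the Chernoff bound for sampling without replacement (Hoeffding, 1963), and the standard estimates
$$\binom{2j}{j}4^{-j}\le\frac1{\sqrt j},\qquad \max_i\,\mathbb P(\mathrm{Bin}(w,\theta)=i)\le\frac1{\sqrt{w\theta(1-\theta)}}.\tag{2}$$

## 4 Fundamental Limits of Rank Queries

A known counting argument gives $Q_R(n)=\Omega(n)$ for every $R$. There are at least $\lfloor n/2\rfloor!$ instances, while a deterministic algorithm with $q$ queries has at most $(n+1)^q$ transcripts.

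One round is much harder. Two parts with the same capacity can be told apart only by a query that overloads one and underloads the other. A learner who does not know the capacity rarely asks such a query.

**Theorem 4.1 (One-Round Lower Bound).** *Let $9\le M\le n/4$. Suppose that a one-round algorithm succeeds with probability at least $2/3$ on every instance with two parts and capacities at most $M$. Then it makes at least $n\sqrt M/(10\log M)$ queries. In particular, $Q_1(n)=\Omega(n^{3/2}/\log n)$.*

*Proof.* **Step 1: choose a random instance.** Color the items independently and uniformly with two colors. Let $W$ be the resulting unordered bipartition, which is uniform over $2^{n-1}$ values. Give both parts the same capacity $m$, drawn independently and uniformly from $\{1,\dots,M\}$.

With probability $1-o(1)$, both parts have more than $M$ items and the instance is valid. By averaging, we may fix the algorithm's random bits so that it succeeds with probability at least $3/5$. Its queries $S_1,\dots,S_q$ are then fixed sets.

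**Step 2: bound the entropy of one answer.** Consider a query of size $s$ that meets the two parts in $u\le v$ items. Its answer is $\min\{s,2m\}-Y$, where
$$Y=\max\{0,\ \min\{v-m,\ m-u\}\}\in\{0,\dots,M\}.$$
Thus $Y>0$ exactly when $u<m<v$. Let $p=\mathbb P(Y>0)$, and note that $\mathbb E(v-u)^2=s$.

If $s\le9M$, then $p\le\mathbb E[v-u]/M\le3/\sqrt M$. If $s>9M$, then $Y>0$ forces $u<s/9$, and hence $v-u>7s/9$. Chebyshev's inequality gives $p\le81/(49s)<1/M$. So $p\le3/\sqrt M$ in both cases.

The binary entropy of $p$ is at most $p\log(e/p)$, and $p\log(eM/p)$ is increasing on $(0,1]$. Therefore
$$H(Y)\le p\log\frac{eM}{p}\le\frac{5\log M}{\sqrt M}.$$

**Step 3: apply Fano's inequality.** The output is a function of $m$ and $Y_1,\dots,Y_q$, and $m$ is independent of $W$. Hence
$$\frac n2\le\frac35(n-1)-1\le I(W;Y_1,\dots,Y_q\mid m)\le\sum_{i=1}^qH(Y_i)\le\frac{5q\log M}{\sqrt M}.$$
Taking $M=\lfloor n/4\rfloor$ gives the last claim. ∎

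**Remark 4.2.** The bound holds even if $m$ is revealed before the answers are decoded. The cost comes from choosing the queries without knowing $m$.

## 5 Learning Many Marginals at Once

A marginal is one bit, while an answer can carry about $\log n$ bits. This section shows when those extra bits can be used. The proofs are in Appendix A.

**Lemma 5.1 (Coin Weighing; Lindström, 1965; Cantor & Mills, 1966).** *For every $b\ge1$ there are $O(b/\log(b+1))$ subsets of $\{1,\dots,b\}$ such that every $z\in\{0,1\}^b$ is determined by its sums over these subsets. The subsets can be constructed, and $z$ recovered, in polynomial time.*

For a family $\mathcal C$ of parts, let $r_{\mathcal C}(S)=\sum_{C\in\mathcal C}\min\{|S\cap C|,m_C\}$. We say that $r_{\mathcal C}$ is *linear on $X$ at $S$* if
$$r_{\mathcal C}((S\setminus X)\cup Y)-r_{\mathcal C}(S\setminus X)=\sum_{x\in Y}\partial_xr_{\mathcal C}(S)\qquad\text{for all }Y\subseteq X.$$

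The routine $\mathrm{Weigh}(S,X)$ queries $S\setminus X$ and the sets $(S\setminus X)\cup Y$, where $Y$ ranges over the subsets of $X$ given by Lemma 5.1. It makes $O(|X|/\log(|X|+1))$ queries in one round.

If the parts outside $\mathcal C$ are known by decoding time, their contributions can be subtracted from the answers. If $r_{\mathcal C}$ is also linear on $X$ at $S$, the routine returns $\partial_xr_{\mathcal C}(S)$ for every $x\in X$. Otherwise we allow it to return arbitrary bits.

**Lemma 5.2 (Linearity).** *The function $r_{\mathcal C}$ is linear on $X$ at $S$ if every $C\in\mathcal C$ satisfies at least one of*
$$\text{(a) }|X\cap C|\le1,\qquad\text{(b) }|(S\cup X)\cap C|\le m_C,\qquad\text{(c) }|(S\setminus X)\cap C|\ge m_C.$$
*Moreover, (b) or (c) holds whenever $\big||S\cap C|-m_C\big|\ge|X|$.*

Call a set $X$ disjoint from $S$ *clean at $S$* if every part satisfies (b) or (c). Otherwise call it *dirty*.

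**Lemma 5.3 (Cleanness Test).** *One round of $O(1+\log|X|)$ queries decides, without error, whether $X$ is clean at $S$.*

## 6 The `TwoRank` Algorithm

`TwoRank` combines two procedures. **Balanced probing (BP)** separates the parts using the marginals at $O(\log n)$ random sets, and reads each vector of marginals with $O(n/\log n)$ queries. This reading can fail because of a part that is large and has small width. Such a part has several items in a typical block and is often exactly at capacity.

Accordingly, call a part *lopsided* if $j_C\le n^{-4/5}|C|$. **Prefix labeling (PL)** finds the lopsided parts, so that they can be subtracted before the answers of BP are decoded.

### 6.1 Prefix Labeling (PL)

PL sorts the parts by how soon they fill up in a random order. Parts that fill up soon are few, so they have short names. Parts that fill up later need longer names, but their items can be weighed in larger blocks. The two effects balance at a constant cost per item.

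**Notations.** Draw a uniformly random order of $V$. Let $V_t$ be its first $t$ items and $B$ its greedy basis. Let $\tau_C<\tau'_C$ be the positions of the $m_C$-th and $(m_C+1)$-th items of $C$.

Set $b_0=1$ and $t_0=0$. For $\ell\ge1$, set $b_\ell=2^{2^\ell}$. Let $L$ be the largest index with $b_L^4\le\sqrt n$, and let $N=b_L^4$. For $1\le\ell\le L$, draw $t_\ell$ independently and uniformly from the integers in $(b_\ell^4/2,\,b_\ell^4]$. Then
$$t_0<t_1<\dots<t_L\le N\le\sqrt n,\qquad t_L>n^{1/4}/2.$$

A part is *early* if $\tau'_C\le t_L$. The *level* of an early part is the index $\ell<L$ with $t_\ell<\tau_C\le t_{\ell+1}$. For each $0\le\ell\le L$, cut the items at positions $N+1,\dots,n$ into consecutive *$\ell$-blocks* of size $b_\ell$. The last block may be shorter.

**First round.** PL queries all prefixes, which gives $B$. It also queries $V_t\setminus\{x\}$ for all $t\le t_L$ and $x\in V_t$.

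For $x\in B\cap V_t$, Eq. (1) shows that $\partial_xr(V_t)=0$ exactly when $t\ge\tau'_{C(x)}$. Different parts have different values of $\tau'_C$. So PL learns the set $B\cap C$, and hence the level, of every early part $C$.

In the same round, for each $\ell$-block $X$, PL tests whether $X$ is clean at $V_{t_\ell}$ and runs $\mathrm{Weigh}(V_{t_\ell},X)$. Cleanness of an $\ell$-block always refers to this prefix. For a clean block, the routine returns $\mathbf 1\{\tau_{C(x)}>t_\ell\}$ for each $x\in X$. Call $x$ *certified at level $\ell$* if its $\ell$-block is clean and $\tau_{C(x)}>t_\ell$.

**Second round.** For each $0\le\ell<L$, PL forms *$\ell$-groups* of items outside $B$:

1. Each such item that lies in $V_N$ or in a dirty $\ell$-block forms a group by itself.
2. In each clean $\ell$-block, the items outside $B$ that are certified at level $\ell$ but not at level $\ell+1$ form one group, if there are any.

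There are at most $t_{\ell+1}\le2^{2^{\ell+3}}$ early parts of level $\ell$. PL gives them distinct nonzero binary names of length $2^{\ell+3}+1$. Let $T_{\ell,i}$ be the union of $B\cap C$ over those parts whose name has $i$-th bit one.

For every $\ell$-group $Y$ and every $i$, PL runs $\mathrm{Weigh}(B\setminus T_{\ell,i},Y)$. If the bits returned for an item spell a name, PL assigns the item to that part.

### 6.2 Balanced Probing (BP)

**First round.** BP finds the greedy bases $B^+$ and $B^-$ of the orders $1,\dots,n$ and $n,\dots,1$. Let $D$ be their symmetric difference. In each part, the two bases consist of the first $m_C$ and the last $m_C$ items. Therefore
$$|D\cap C|=2j_C,\qquad|B^+\cap B^-\cap C|=m_C-j_C.$$

**Second round.** Let $b=\lfloor n^{1/40}\rfloor$. BP makes $J=\lceil512\ln n\rceil$ independent trials. In each trial, it forms $S$ by taking $B^+\cap B^-$ and adding each item of $D$ independently with probability $1/2$. For every part,
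$$|S\cap C|-m_C\ \sim\ \mathrm{Bin}(2j_C,1/2)-j_C.\tag{3}$$
Thus every load is centered at its own capacity, although BP knows neither the parts nor the capacities. BP then cuts a fresh uniformly random order of $V$ into blocks of size $b$, the last possibly shorter. It runs $\mathrm{Weigh}(S,X)$ on each block $X$.

### 6.3 The Complete Algorithm

**Algorithm 1: `TwoRank`**

1. Run PL on the instance, PL on the dual instance, and BP. The three runs use independent randomness and share the same two rounds.
2. Output the parts found by either run of PL. Let $\mathcal C$ be the family of remaining parts and $U$ their union.
3. Subtract the known parts from the answers of BP. Decode an estimate of every item's marginal in every trial.
4. For each $y\in U\cap D$, output as a part the set of all $x\in U$ that, according to these estimates, conflict with $y$ in fewer than $J/8$ trials. Discard duplicates.
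5. Give each output part $C$ the capacity $|B^+\cap C|$.

## 7 Analysis of `TwoRank`

**Theorem 7.1 (Two-Round Upper Bound).** *On every instance, `TwoRank` uses two rounds, runs in polynomial time, makes $O(n)$ queries in expectation, and succeeds with probability at least $1-1/n$.*

*Proof.* The bounds on rounds and time follow from the description and Lemma 5.1. We prove the other claims in five steps.

**Step 1: show that PL always recovers all early parts exactly.** Every group $Y$ satisfies $|Y\cap C|\le m_C$ for all $C$. For a single item, this holds because $m_C\ge1$. A group of the second kind meets only parts with $\tau_C>t_\ell$. These parts violate (c) at $V_{t_\ell}$, so they satisfy (b) for the clean block containing $Y$.

Now consider $\mathrm{Weigh}(B\setminus T_{\ell,i},Y)$, and recall that $Y$ is disjoint from $B$. A part whose basis items were removed satisfies (b). Every other part keeps its $m_C$ basis items and satisfies (c).

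By Lemma 5.2 and Eq. (1), the bit returned for $x\in Y$ is one exactly when $C(x)$ is an early part of level $\ell$ whose name has $i$-th bit one. So no item is assigned wrongly.

Conversely, let $x\notin B$ lie in an early part of level $\ell$. It cannot be certified at level $\ell+1$. Either it forms an $\ell$-group by itself, or it is certified at level $\ell$ and lies in an $\ell$-group of the second kind. In both cases it is assigned.

**Step 2: bound the probability that a block is dirty.** A $0$-block is a single item and is always clean. For $\ell\ge1$, we claim that each $\ell$-block $X$ satisfies
$$\mathbb P(X\text{ is dirty})\le4/b_\ell^2.\tag{4}$$

Given $t_\ell$, the pair $(V_{t_\ell},X)$ has the same law as if $X$ occupied the positions immediately after $t_\ell$. In that case, $X$ is dirty only if some part satisfies
$$t_\ell<\tau_C<\tau'_C\le t_\ell+b_\ell.$$

Fix $C$. This event requires $\tau_C\le n/2$ and $\tau'_C-\tau_C<b_\ell$. Given any value $\tau_C\le n/2$, each later position holds an item of $C$ with probability at most $2|C|/n$. So these two requirements hold with probability at most $2b_\ell|C|/n$.

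Given the order, the event also confines $t_\ell$ to at most $b_\ell$ of its $b_\ell^4/2$ equally likely values. Its probability is therefore at most $4|C|/(nb_\ell^2)$. Summing over the parts proves (4).

**Step 3: count the queries.** In the first round of PL, the prefixes and their one-item deletions cost $O(n+N^2)=O(n)$. The block tests and weighings cost
$$\sum_{\ell=0}^L\left\lceil\frac n{b_\ell}\right\rceil O\!\left(2^\ell+\frac{b_\ell}{2^\ell}\right)=O(n).$$

Let $d_\ell$ be the number of items in dirty $\ell$-blocks. By (4), $\mathbb Ed_\ell\le4n/b_\ell^2$. In the second round, an $\ell$-group $Y$ costs $O(2^\ell|Y|/\log(|Y|+1))$. There are three cases.

- Groups of the first kind cost $O\big(\sum_\ell2^\ell(N+d_\ell)\big)$ in total. Since $2^L=O(\log n)$, this has expectation $O(n)$.
- Groups of the second kind with $|Y|<\sqrt{b_\ell}$ cost $O\big(\sum_\ell\lceil n/b_\ell\rceil2^\ell\sqrt{b_\ell}\big)=O(n)$ in total.
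- A group of the second kind with $|Y|\ge\sqrt{b_\ell}$ costs $O(|Y|)$. Each item $x$ in it either satisfies $t_\ell<\tau_{C(x)}\le t_{\ell+1}$ or lies in a dirty $(\ell+1)$-block. The former holds for at most one $\ell$. So these groups have total size at most $n+\sum_\ell d_\ell$, which has expectation $O(n)$.

BP makes $2n$ queries in its first round and $J\lceil n/b\rceil\cdot O(b/\log b)=O(n)$ in its second.

**Step 4: show that almost all marginals are read correctly.** Suppose that $m_C\le n^{-4/5}|C|$. Then $|C|\ge n^{4/5}$. Given $t_L$, the count $|V_{t_L}\cap C|$ has mean
$$\mu\ge|C|n^{-3/4}/2\ge n^{1/20}/2,$$
and $m_C\le2n^{-1/20}\mu\le\mu/2$. By the Chernoff bound, $C$ fails to be early with probability at most $e^{-\mu/8}$.

The same argument applies to the dual instance. So, with probability at least $1-n^{-2}$, the two runs of PL find every lopsided part. Condition on any such outcome, which is independent of BP. Every $C\in\mathcal C$ then has $j_C>n^{-4/5}|C|$, and hence
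$$\frac{|C|}{n\sqrt{j_C}}\le\sqrt{|C|}\,n^{-3/5}\le n^{-1/10}.\tag{5}$$

Fix a trial and an item $x\in U$, and let $X$ be its block. By Lemma 5.2, the estimate of $\partial_xr(S)$ is correct unless some $C\in\mathcal C$ has both
$$|X\cap C|\ge2\qquad\text{and}\qquad\big||S\cap C|-m_C\big|<b.$$

These two events are independent. The first has probability at most $b|C|/n$ for $C=C(x)$, and at most $b^2|C|^2/n^2$ for any other part. By (2) and (3), the second has probability at most $2b/\sqrt{j_C}$. Using (5), the estimate is wrong with probability at most
$$2b\,n^{-1/10}\Big(b+b^2\sum_{C\in\mathcal C}\frac{|C|}n\Big)\le4b^3n^{-1/10}\le4n^{-1/40}\le\frac1{32}.\tag{6}$$

**Step 5: show that the conflicts identify the remaining parts.** Fix $x\in U$ and $y\in U\cap D$, and write $j=j_{C(y)}$. By (1), the marginal of $y$ is one exactly when at most $j-1$ of the other $2j-1$ items of $D\cap C(y)$ lie in $S$. This has probability exactly $1/2$ and is independent of whether $y\in S$.

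So the pair $(\mathbf 1\{y\in S\},\,\partial_yr(S))$ is uniform on $\{0,1\}^2$. If $C(x)\ne C(y)$, this pair is independent of the corresponding pair for $x$, and the two items conflict with probability exactly $1/4$. If $C(x)=C(y)$, they never conflict.

By (6), an estimated conflict has probability at least $3/16$ in the first case and at most $1/16$ in the second. The trials are independent. By Hoeffding's inequality, the threshold $J/8$ misclassifies the pair with probability at most $e^{-J/128}\le n^{-4}$.

Every part meets $D$. A union bound over the pairs, together with Step 4, bounds the total error probability by $2n^{-2}\le1/n$. ∎

Stop the algorithm if it is about to exceed ten times the bound on its expected number of queries. By Markov's inequality, this adds at most $1/10$ to the error probability. Together with Section 4, we obtain the following.

**Corollary 7.2.** *For every $R\ge2$, $Q_R(n)=\Theta(n)$. Two is the smallest number of rounds in which $O(n)$ queries suffice.*

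**Remark 7.3.** Clustering with subset queries usually allows singleton clusters, which Section 3 excludes. To cover them, give each item a twin in the same cluster. A query on the $2n$ items is answered by replacing twins with their originals. So $O(n)$ subset queries in two rounds recover any clustering.

## 8 Learning in One Round

Without a first round, the learner cannot center the loads as in (3). The algorithm `OneRank` instead draws sets at random densities. A *$\theta$-sample* contains each item independently with probability $\theta$. Given a parameter $M\ge1$, call a part *narrow* if $j_C\le M$ and *wide* otherwise.

**Algorithm 2: `OneRank`** (all queries are submitted together)

1. Query the prefixes of a fixed order to obtain a greedy basis $B$.
2. Repeat $\lceil400\sqrt M\ln^2n\rceil$ times. Draw $\lambda$ uniformly from $[-2\ln n,\,2\ln n]$, and draw a $\theta$-sample $S$ with $\theta=e^\lambda/(1+e^\lambda)$. Obtain all marginals at $S$ with $n+1$ queries.
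3. Cut $V$ into fixed blocks of size $b=\lfloor n^{1/10}\rfloor$, the last possibly shorter. Repeat $\lceil200\sqrt n\rceil$ times. Draw $\varphi$ uniformly from $[0,\pi/2]$, draw a $(\sin^2\varphi)$-sample $S$, and run $\mathrm{Weigh}(S,X)$ on every block $X$.
4. Join two items if they never conflict in line 2. Output each connected component $K$ with $\min\{|K\cap B|,\,|K\setminus B|\}\le M$ as a part.
5. Subtract these parts from the answers of line 3 and decode. Group the remaining items by their sequences of decoded marginals. Read all capacities from $B$.

**Theorem 8.1 (One-Round Upper Bound).**

1. *If all capacities are at most $M$, then lines 1, 2 and 4 recover the instance with $O(n\sqrt M\log^2n)$ queries and error probability at most $n^{-2}$.*
2. *For unrestricted capacities, `OneRank` with $M=\lfloor n/\ln^6n\rfloor$ makes $O(n^{3/2}/\log n)$ queries and succeeds with probability at least $0.98$.*

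*Both versions run in polynomial time.*

The proof is in Appendix B. Combining it with Theorem 4.1 gives the exact order of the one-round complexity.

**Corollary 8.2.** $Q_1(n)=\Theta(n^{3/2}/\log n)$.

## 9 Conclusion

We determined the randomized cost of learning a partition with unknown capacities for every number of rounds. A single round needs order $n^{3/2}/\log n$ queries, because the learner must guess which query sizes are informative. A second round brings the cost down to $\Theta(n)$, and further rounds save at most a constant factor.

Our results concern randomized algorithms, and the constants are large. For intermediate capacity bounds $M$, our one-round upper and lower bounds still differ by a polylogarithmic factor.

## Appendix A: Proofs for Section 5

**Proof of Lemma 5.1.** We recall Lindström's construction to make the running time explicit. Take the least $q$ with $q2^{q-1}\ge b$, so that $2^q=O(b/\log(b+1))$. Pad $z$ with zeros and index its $q2^{q-1}$ coordinates by the pairs $(A,i)$ with $\emptyset\ne A\subseteq\{1,\dots,q\}$ and $0\le i<|A|$.

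For each pair, fix a family $\mathcal H_{A,i}$ of $2^i$ even-sized subsets of $A$. There is one test for each $u\subseteq\{1,\dots,q\}$. It contains the coordinate $(A,i)$ exactly when $u\cap A\in\mathcal H_{A,i}$. Let $y_u$ be the sum of $z$ over this test.

Consider $\sum_{u\subseteq A}(-1)^{|u|}y_u$. The coordinate $(A,i)$ has coefficient $2^i$. A coordinate $(A',i)$ with $A\not\subseteq A'$ has coefficient zero, because toggling a fixed element of $A\setminus A'$ pairs terms of opposite sign.

Process the sets $A$ in order of decreasing size and subtract the coordinates already known. What remains is $\sum_i2^iz_{A,i}$, whose binary digits are the coordinates sought. ∎

**Proof of Lemma 5.2.** View $\min\{|((S\setminus X)\cup Y)\cap C|,\,m_C\}$ as a function of the indicator vector of $Y\subseteq X$. Under (a), it depends on at most one coordinate. Under (b), it equals a constant plus $|Y\cap C|$. Under (c), it is constant.

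So each term is affine, and hence so is their sum. Comparing $Y=(S\cap X)\cup\{x\}$ with $Y=(S\cap X)\setminus\{x\}$ shows that the coefficient of $x$ is $\partial_xr_{\mathcal C}(S)$. The last claim holds because adding or removing $X$ changes a load by at most $|X|$. ∎

**Proof of Lemma 5.3.** Let $c_C=\max\{m_C-|S\cap C|,\,0\}$. For $Y\subseteq X$, define
$$G(Y)=r(S\cup Y)-r(S)=\sum_C\min\{|Y\cap C|,\,c_C\}.$$
Number the items of $X$ in binary. Each of the $\lceil\log|X|\rceil$ bit positions splits $X$ into two sets $X_0$ and $X_1$. Declare $X$ clean if $G(X_0)+G(X_1)=G(X)$ for every split.

In each split, every part contributes at least as much to the left side as to the right side. If $X$ is clean, every part has $c_C=0$ or $|X\cap C|\le c_C$, so equality holds.

If $X$ is dirty, some part has $1\le c_C<|X\cap C|$. Some split divides its items in $X$ into $a\ge1$ and $a'\ge1$ items. Then $\min\{a,c_C\}+\min\{a',c_C\}>c_C$, so equality fails. ∎

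## Appendix B: Proof of Theorem 8.1

Line 2 makes $O(n\sqrt M\log^2n)$ queries, which is $O(n^{3/2}/\log n)$ for $M=\lfloor n/\ln^6n\rfloor$. Line 3 makes $O(\sqrt n\cdot n/\log n)$ queries. The running time is polynomial by Lemma 5.1.

For correctness, generate each $\theta$-sample from independent uniform variables $\xi_v\in[0,1]$, with $v\in S$ exactly when $\xi_v\le\theta$.

**Step 1: recover the narrow parts.** Let $x$ lie in a narrow part $C$ of size $w$ and capacity $m$, and let $y\notin C$. Let $A$ be the $m$-th smallest $\xi_v$ over $v\in C\setminus\{x\}$. Then $\partial_xr(S)=\mathbf 1\{\theta<A\}$ and $A\sim\mathrm{Beta}(m,w-m)$. Define $A'$ in the same way for $y$. The variables $A$, $A'$ and $\theta$ are independent.

Write $g(a)=\ln(a/(1-a))$ and $\sigma^2=m(w-m)/w\le j_C\le M$. The density of $g(A)$ at the point $g(a)$ is
$$\sigma^2\binom wm a^m(1-a)^{w-m}.$$
This is largest at $a=m/w$, where (2) bounds it by $\sigma\le\sqrt M$. Hence $|g(A)-g(A')|\ge1/(4\sqrt M)$ with probability at least $1/2$.

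A union bound over the variables $\xi_v$ gives $\mathbb P(|g(A)|>2\ln n-1)\le2e/n$. So, with probability at least $1/3$, the interval between $g(A)$ and $g(A')$ meets the range of $\lambda$ in length at least $1/(4\sqrt M)$. The two marginals therefore differ with probability at least $1/(48\sqrt M\ln n)$.

Given $\theta$, the memberships of $x$ and $y$ in $S$ are independent of both marginals. They agree with probability $\theta^2+(1-\theta)^2\ge1/2$. Thus each trial of line 2 produces a conflict with probability at least $1/(96\sqrt M\ln n)$, and all trials fail to do so with probability at most $n^{-4}$.

Items of the same part never conflict. By a union bound, with probability at least $1-n^{-2}$, every narrow part is a connected component. A narrow part passes the test of line 4, while a component containing a wide part fails it. So line 4 outputs exactly the narrow parts. If all capacities are at most $M$, every part is narrow, which proves the first claim.

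**Step 2: show that all marginals of wide parts are read correctly.** Now let $M=\lfloor n/\ln^6n\rfloor$. In line 3, $\theta=\sin^2\varphi$ has density $1/(\pi\sqrt{\theta(1-\theta)})$. For a part of size $w$ and $0<i<w$, the beta integral and (2) give
$$\mathbb P(|S\cap C|=i)=\binom{2i}i\binom{2w-2i}{w-i}4^{-w}\le\frac1{\sqrt{i(w-i)}}.$$

If $C$ is wide and $|i-m_C|<b$, then both $i$ and $w-i$ exceed $M-b\ge M/2$. Therefore
$$\mathbb P\big(\big||S\cap C|-m_C\big|<b\big)\le4b/M.$$

There are at most $n/M$ wide parts and $O(\sqrt n)$ trials. The probability that this event occurs for any of them is $O(n^{-2/5}\ln^{12}n)=o(1)$. If it never occurs and Step 1 succeeds, Lemma 5.2 applies to every block after the narrow parts are subtracted. Every item of a wide part $C$ then receives the same bit $\mathbf 1\{|S\cap C|<m_C\}$ in each trial.

**Step 3: separate the wide parts.** Let $C$ be wide, with size $w$ and capacity $m$. Its bit is $\mathbf 1\{\varphi<\Phi_C\}$, where $\sin^2\Phi_C$ is the $m$-th smallest $\xi_v$ over $v\in C$.

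At an angle whose squared sine is $a$, the density of $\Phi_C$ is
$$2\sqrt{a(1-a)}\cdot w\,\mathbb P(\mathrm{Bin}(w-1,a)=m-1)\le\frac{2w}{\sqrt{w-1}}\le3\sqrt w,$$
by (2). For any other wide part $C'$, the angle $\Phi_{C'}$ is independent of $\Phi_C$. The two angles therefore differ by at least $1/(12\sqrt w)$ with probability at least $1/2$. So one trial gives the two parts different bits with probability at least
$$\frac12\cdot\frac1{12\sqrt w}\cdot\frac2\pi\ge\frac1{38\sqrt w}.$$

Order the wide parts by decreasing size, so that the $i$-th has size at most $n/i$. All $\lceil200\sqrt n\rceil$ trials fail to separate it from a given earlier part with probability at most $e^{-5\sqrt i}$. Some pair remains unseparated with probability at most
$$\sum_{i\ge2}(i-1)e^{-5\sqrt i}<0.01.$$

The three steps together fail with probability at most $n^{-2}+o(1)+0.01\le0.02$. ∎
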